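\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\CC}{CC_{\cS}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
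\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\R}{\operatorname{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily Continuity of circumcenter mappings induced by isometries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Ouyang and Wang showed that finitely many isometries with a common fixed point induce a circumcenter mapping that is defined everywhere. We ask when this mapping is continuous. For $m$ random linear isometries of $\RR^n$, $n\geq2$, it is almost surely discontinuous exactly when $\rho(n)+2\leq m\leq\nu(n)$. Here $\rho$ is the Radon--Hurwitz function and $2n-6\log_2n\leq\nu(n)\leq2n-2$; the range is empty only for $n=2,4,8$. The mapping is almost surely continuous exactly when $m\leq2$ or $m\geq2n$. The Radon--Hurwitz function also gives the largest number of isometries in a circumcenter method that tolerates evaluation errors. For three isometries of a Hilbert space, we locate all discontinuities. Finally, a fixed set of compositions of reflectors gives a continuous mapping for all choices of the subspaces if and only if it lies in a coset of a cyclic group.
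\end{abstract}

\section{Introduction}

Our setting is
\[
\boxed{\text{a real Hilbert space }\HH,}
\]
whose inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$. The affine hull of a nonempty finite set $K\subseteq\HH$ contains at most one point at equal distance from all elements of $K$. When this point exists, it is the \emph{circumcenter} $CC(K)$. Consider
\[
\boxed{\text{a tuple }\cS=(T_1,\ldots,T_m)\text{ of isometries of }\HH\text{ such that }W:=\textstyle\bigcap_{i=1}^m\Fix T_i\neq\varnothing,}
\]
and put $\cS(x):=\{T_1x,\ldots,T_mx\}$ and $\CC x:=CC(\cS(x))$. Bauschke, Ouyang and Wang \cite{BOW} proved that $\CC x$ exists for every $x$, and they studied the iterates of $\CC$. For reflectors $\R_U,\R_V$ of closed affine subspaces, the pair $(\Id,\R_V\R_U)$ gives the Douglas--Rachford method. The triple $(\Id,\R_U,\R_V\R_U)$ gives the circumcentered Douglas--Rachford method (C--DRM) of Behling, Bello Cruz and Santos \cite{BBS1}.

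The Douglas--Rachford operator is firmly nonexpansive. For general $\cS$, the estimates of \cite{BOW} compare $\CC x$ with points of $W$, but not with the value of $\CC$ at a nearby point. Indeed, planar examples with reflectors show that $\CC$ can be discontinuous \cite[Section~4]{BOW2}. One might blame the large fixed point sets of reflectors, and expect isometries in general position to behave better. This leads to our question:
\begin{center}
\emph{Which isometries induce a continuous circumcenter mapping, and is continuity the rule or the exception?}
\end{center}
The answer depends on the power of two that divides the dimension. If $n$ is an odd multiple of $2^{4a+b}$, where $0\leq b\leq3$, its \emph{Radon--Hurwitz number} is $\rho(n):=8a+2^b$. We prove four main results.
\begin{itemize}
\item Theorem~\ref{t:main} concerns $m$ independent Haar-distributed orthogonal matrices of order $n\geq2$. The mapping $\CC$ is almost surely discontinuous if and only if $\rho(n)+2\leq m\leq\nu(n)$, for a threshold $\nu(n)=2n-O(\log n)$. It is almost surely continuous if and only if $m\leq2$ or $m\geq2n$.
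\item Theorem~\ref{t:errors} characterizes the tuples in $\RR^n$ whose circumcenter survives small errors in the points $T_ix$. If $W$ has codimension $d\geq1$, they exist if and only if $m\leq\rho(d)+1$. In odd codimension, only one or two isometries can be used.
\item Theorem~\ref{t:three} determines all points of discontinuity when $m=3$.
\item Theorem~\ref{t:words} shows that a set of compositions of reflectors gives a continuous mapping for all subspaces if and only if it lies in a coset of a cyclic group.
\end{itemize}
For example, the experiments of \cite{BOW} take place in $\RR^{1000}$. There, continuity has positive probability for $m\leq9$ and probability zero for $10\leq m\leq1941$.

The closest earlier results are the continuity of the circumcenter at affinely independent points \cite{BOW1} and the examples in \cite{BOW2}. We know of no earlier characterization of continuity. For $m>n$, our question is tied to one-step convergence, for which \cite{BBS2} and \cite{Ouyang} give sufficient conditions that restrict the starting point. Corollary~\ref{c:onestep} shows that, for generic isometries, passing from almost every starting point to every starting point nearly doubles the number of operators required.

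The topological theorems that we use are classical; our part is to reduce continuity to them. Related spanning conditions, and their link with nonsingular bilinear maps, occur in phase retrieval \cite{Edidin,WX}. As an application we also obtain a Lipschitz circumcenter mapping that agrees with C--DRM on $V$. It extends to all starting points a rate bound that Bello-Cruz \cite{Bello} proved on $V$.

Section~\ref{s:aux} collects the facts that we quote. Section~\ref{s:cont} gives criteria for continuity of an individual mapping, and Section~\ref{s:generic} treats generic isometries and evaluation errors. Reflectors are the subject of Section~\ref{s:refl}.

As for notation, $\Pro_C$ is the projector onto a closed affine subspace $C$, $\R_C:=2\Pro_C-\Id$ is its reflector, and $\dist(x,C)$ is the distance to it. The adjoint and the range of $A$ are $A^*$ and $\ran A$. We write $O(n)$ for the orthogonal group, $\Sph$ for the unit sphere of $\RR^n$, and $\one:=(1,\ldots,1)\in\RR^m$. A list of points with a repetition counts as affinely dependent. Remaining terminology follows \cite{BC}.

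\section{Auxiliary results}\label{s:aux}

\subsection{Circumcenters and least squares}

Isometries of $\HH$ are affine \cite[Proposition~3.4]{BOW3}, and circumcenters commute with translations. We therefore move a point of $W$ to the origin, so that from now on
\[
\boxed{T_1,\ldots,T_m\text{ are linear.}}
\]
Set
\[
\cL:=\Big\{\sum_ia_iT_i~\Big|~\sum_ia_i=0\Big\},\qquad
D(x):=\{Ax\mid A\in\cL\},\qquad
\cN(x):=\{A\in\cL\mid Ax=0\}.
\]
Then $\aff\cS(x)=T_1x+D(x)$.

\begin{fact}{\rm\cite[Theorem~3.3]{BOW}}\label{f:proj}
For every $x\in\HH$, $\CC x$ is the point of least norm in $\aff\cS(x)$. Equivalently, it is the unique point of $\aff\cS(x)$ orthogonal to $D(x)$.
\end{fact}

Consequently, $\CC$ is homogeneous, $\norm{\CC x}\leq\norm x$, and $CC_{Q\cS}=Q\,\CC$ for every linear isometry $Q$. If $m\leq2$, then $\CC=\frac12(T_1+T_m)$.

\begin{fact}{\rm\cite[Theorem~4.1]{BOW1}}\label{f:smooth}
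On the open set of affinely independent $m$-tuples of points of $\RR^n$, the circumcenter exists and is a smooth function of the points.
\end{fact}

\begin{fact}{\rm\cite{Stewart,Todd}}\label{f:stewart}
If the real matrix $B$ has independent columns, then $(B^*\Delta B)^{-1}B^*\Delta$ stays bounded as $\Delta$ ranges over the positive definite diagonal matrices.
\end{fact}

\subsection{Transversality}

Manifolds are smooth and have no boundary. They may be empty, and a manifold of negative dimension is empty.

\begin{fact}{\rm\cite[Sections~1.5 and 2.3]{GP}}\label{f:trans}
Let $F\colon G\times X\to Y$ be a smooth map between manifolds, transverse to a submanifold $Q\subseteq Y$ of codimension $c$. For almost every $g\in G$, the map $F(g,\cdot)$ is transverse to $Q$, and so $F(g,\cdot)^{-1}(Q)$ is a manifold of dimension $\dim X-c$.
\end{fact}

\subsection{Nonsingular bilinear maps}

\begin{fact}[Radon, Hurwitz, Adams]{\rm\cite{Adams,ALP,Shapiro}}\label{f:adams}
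There are $\rho(n)-1$ pairwise anticommuting skew-symmetric matrices $J_i\in O(n)$. A linear space of real $n\times n$ matrices whose nonzero elements are invertible has dimension at most $\rho(n)$.
\end{fact}

For $x\in\Sph$, the vectors $x,J_1x,\ldots,J_{\rho(n)-1}x$ are orthonormal. Note that $\rho(n)\leq n$, with equality only for $n=1,2,4,8$. A bilinear map $\beta$ is \emph{nonsingular} if $\beta(x,z)=0$ forces $x=0$ or $z=0$.

\begin{fact}\label{f:bil}
Suppose that there is a nonsingular bilinear map $\RR^n\times\RR^n\to\RR^r$.
\begin{enumerate}
\item {\rm\cite{Hopf}} The number $\binom rk$ is even whenever $r-n<k<n$.
\item {\rm\cite{Ginsburg}} If $r>n$, then the real projective space $\mathbb{RP}^{n-1}$ immerses in $\RR^{r-1}$.
\end{enumerate}
\end{fact}

\begin{fact}{\rm\cite{Davis}}\label{f:davis}
Let $\alpha(k)$ be the number of ones in the binary expansion of $k\geq1$. Then $\mathbb{RP}^{2(k+\alpha(k)-1)}$ does not immerse in $\RR^{4k-2\alpha(k)}$.
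\end{fact}

\section{Continuity of circumcenter mappings}\label{s:cont}

\subsection{Continuity at a point}

The first item below explains what a discontinuity means for the method. It is a point at which the step is worse, by a fixed amount, than at some arbitrarily close points.

\begin{lemma}\label{l:point}
Let $x\in\HH$ and $y:=\CC x$.
\begin{enumerate}
\item $\CC$ is continuous at $x$ if and only if $\liminf_{x'\to x}\norm{\CC x'}\geq\norm y$.
\item If $\CC$ is continuous at $x$, then $A^*y=0$ for every $A\in\cN(x)$.
\item If $A^*T_ix=0$ for every $A\in\cN(x)$ and every $i$, then $\CC$ is continuous at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Necessity is clear. For sufficiency, write $y=Tx$ with $T\in T_1+\cL$. By Fact~\ref{f:proj},
\[
\norm{\CC x'-Tx'}^2=\norm{Tx'}^2-\norm{\CC x'}^2.
\]
Since $Tx'\to y$ as $x'\to x$, the assumed inequality gives $\CC x'\to y$.

(ii): Let $A\in\cN(x)$, $v\in\HH$ and $\varepsilon>0$. Then $Av=\varepsilon^{-1}A(x+\varepsilon v)\in D(x+\varepsilon v)$, so $\innp{\CC(x+\varepsilon v),Av}=0$. Letting $\varepsilon\to0$ gives $\innp{A^*y,v}=0$.

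(iii): Write $\cL=\cN(x)\oplus\cL'$, and let $P$ be the projector onto $\spn\cS(x)$. By assumption, $PA=0$ for $A\in\cN(x)$. Hence, given $x_k\to x$, there are $B_k\in\cL'$ with
\[
P\,\CC x_k=P(T_1+B_k)x_k.
\]
The map $B\mapsto PBx=Bx$ is injective on the finite-dimensional space $\cL'$. So there is $c>0$ such that $\norm{PBx_k}\geq c\norm B$ for all $B\in\cL'$ and all large $k$. As $\norm{\CC x_k}\leq\norm{x_k}$, the sequence $(B_k)$ is bounded. Therefore
\[
\norm{\CC x_k}\geq\norm{P(T_1+B_k)x_k}=\norm{(T_1+B_k)x}+o(1)\geq\norm y+o(1),
\]
and (i) applies.
\end{proof}

For three isometries, the necessary condition and the sufficient condition coincide.

\begin{theorem}\label{t:three}
Let $m=3$ and $x\in\HH$. Then $\CC$ is discontinuous at $x$ if and only if, for some ordering $(i,j,k)$ of $(1,2,3)$,
\[
T_ix=T_jx\quad\text{and}\quad T_i^*T_kx\neq T_j^*T_kx.
\]
\end{theorem}

\begin{proof}
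Since $T_i^*T_i=\Id$, we have
\begin{equation}\label{e:coinc}
T_ix=T_jx\quad\Rightarrow\quad(T_i-T_j)^*T_ix=0.
\end{equation}
If the three points $T_ix$ are distinct, they are affinely independent, because they lie on a sphere. Then $\cN(x)=\{0\}$, and Lemma~\ref{l:point}(iii) gives continuity. If all three coincide, continuity follows from \eqref{e:coinc} and the same lemma. In both cases the displayed condition fails.

Finally, suppose that $T_ix=T_jx\neq T_kx$. Then $\cN(x)=\RR(T_i-T_j)$ and $\CC x=\frac12(T_ix+T_kx)$. By \eqref{e:coinc}, the conditions in Lemma~\ref{l:point}(ii) and (iii) both reduce to $(T_i-T_j)^*T_kx=0$.
\end{proof}

\subsection{Lipschitz continuity and firm nonexpansiveness}

The dimension of $\aff\cS(x)$ may jump without causing a discontinuity. Commuting isometries provide examples.

\begin{theorem}\label{t:comm}
Suppose that $T_1,\ldots,T_m$ are surjective and commute. Then:
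\begin{enumerate}
\item $\CC$ is continuous.
\item If $\HH=\RR^n$, then $\CC$ is Lipschitz continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
Because $T_i^*=T_i^{-1}$, the operators in $\spn\cS$ are normal and commute.

(i): If $A\in\cN(x)$, then $\norm{A^*T_ix}=\norm{AT_ix}=\norm{T_iAx}=0$. Apply Lemma~\ref{l:point}(iii).

(ii): We first find a constant $C$ such that every $x$ satisfies
\begin{equation}\label{e:bounded}
\CC x=Tx\quad\text{for some }T\in T_1+\cL\text{ with }\norm T\leq C.
\end{equation}
Split $\RR^n$ orthogonally into common invariant lines and planes, such that every $T_i$ is a rotation on each plane. On the $j$th block, $A\in\spn\cS$ acts as multiplication by a real or complex number $\lambda_j(A)$, which depends $\RR$-linearly on $A$. If $x^{(j)}$ denotes the $j$th component of $x$, then
\[
\norm{Ax}^2=\sum_j\norm{x^{(j)}}^2\big((\operatorname{Re}\lambda_j(A))^2+(\operatorname{Im}\lambda_j(A))^2\big).
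\]
Minimizing $\norm{(T_1+A)x}$ over $A\in\cL$ is thus a least squares problem of full column rank, in which only the diagonal weights depend on $x$. Fact~\ref{f:stewart} gives \eqref{e:bounded} when all $x^{(j)}$ are nonzero. Any other $x$ is a limit of such points, and a cluster point of the corresponding minimizers is a minimizer for $x$. This proves \eqref{e:bounded}.

Now let $y=\CC x=Tx$ and $y'=\CC x'=T'x'$ be as in \eqref{e:bounded}. Put $A:=T-T'\in\cL$, $h:=x-x'$ and $\delta:=\norm{y-y'}$. Then $y-y'=Ax+T'h=Ax'+Th$. Since $y\perp Ax$ and $y'\perp Ax'$,
\[
\delta^2=\innp{y-y',T'h}-\innp{A^*y',h}.
\]
Moreover, $\norm{A^*y'}=\norm{T'Ax'}\leq C(\delta+C\norm h)$. Hence $\delta^2\leq2C\delta\norm h+C^2\norm h^2$, which yields $\delta\leq(1+\sqrt2)C\norm h$.
\end{proof}

When $T_1=\Id$, the mapping $\CC$ is firmly quasinonexpansive \cite[Proposition~3.8]{BOW}. Asking for firm nonexpansiveness leads back to Douglas--Rachford operators.

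\begin{proposition}\label{p:firm}
Let $\HH=\RR^n$ and $T_1=\Id$. These statements are equivalent:
\begin{enumerate}
\item $\CC$ is firmly nonexpansive.
\item $\CC$ is linear.
\item $\CC=\frac12(\Id+\R_V\R_U)$ for some linear subspaces $U,V$.
\end{enumerate}
\end{proposition}

\begin{proof}
The map $N:=2\CC-\Id$ is odd. It preserves norms, because $\CC x\perp x-\CC x$.

(i)$\Rightarrow$(ii): As $N$ is nonexpansive, $\innp{Nx,Nx'}\geq\innp{x,x'}$. Replacing $x'$ by $-x'$ gives equality. A map that preserves inner products is linear.

(ii)$\Rightarrow$(iii): Now $N\in O(n)$. Its normal form consists of blocks $\pm1$ and plane rotations, and each block is a product of two reflectors.

(iii)$\Rightarrow$(i): The map $N=\R_V\R_U$ is nonexpansive.
\end{proof}

\section{Circumcenter mappings induced by generic isometries}\label{s:generic}

In this section,
\[
\boxed{\HH=\RR^n,\quad n\geq2,\quad\text{and}\quad\cS\in O(n)^m.}
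\]
Probabilities refer to the completed Haar measure on $O(n)^m$. Requiring $T_1=\Id$ would not change them, since $CC_{T_1^{-1}\cS}=T_1^{-1}\CC$.

\subsection{Nondegenerate tuples}

\begin{definition}
The tuple $\cS$ is \emph{nondegenerate} if $\dim D(x)=\min\{m-1,n\}$ for every $x\neq0$. We let $\nu(n)$ be the least $r$ for which some $\cS\in O(n)^{r+1}$ satisfies $D(x)=\RR^n$ for every $x\neq0$.
\end{definition}

\begin{proposition}\label{p:nondeg}
Let $m\geq2$.
\begin{enumerate}
\item The nondegenerate tuples form an open set, and their circumcenter mappings are Lipschitz continuous.
\item If $m\leq n+1$, then a nondegenerate tuple exists if and only if $m\leq\rho(n)+1$.
\item If $m\geq n+1$, then a nondegenerate tuple exists if and only if $m\geq\nu(n)+1$.
\item $\nu(n)\geq n$, with equality if and only if $n\in\{2,4,8\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Openness follows from the compactness of $\Sph$. If $\dim D(x)$ is constant for $x\neq0$, then $\CC x=\Pro_{D(x)^\perp}T_1x$ is smooth there. By homogeneity, its derivative is bounded and it is continuous at $0$. So it is Lipschitz continuous.

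(ii): Here nondegeneracy says that $\sum_ia_iT_i$ is invertible for every nonzero $a\in\one^\perp$. By Fact~\ref{f:adams}, this requires $m-1\leq\rho(n)$. Conversely, if $m-1\leq\rho(n)$, then $(\Id,-\Id,J_1,\ldots,J_{m-2})$ is nondegenerate.

(iii): Adding operators preserves the property $D(x)=\RR^n$.

(iv): The inequality is clear. For the rest, compare (ii) and (iii) at $m=n+1$.
\end{proof}

We next estimate the second threshold.

\begin{proposition}\label{p:nu}
We have
\[
\max\big\{2^{\lceil\log_2n\rceil},\ 2n-6\log_2n\big\}\leq\nu(n)\leq2n-2.
\]
Moreover, $\nu(n)=2^{\lceil\log_2n\rceil}$ if $n\leq8$ or if $n-1$ is a power of two.
\end{proposition}

\begin{proof}
\emph{Upper bounds.} Suppose that $K_1,\ldots,K_s$ are skew-symmetric, and that the equations $\innp{K_ix,z}=0$ for all $i$ force $x$ and $z$ to be linearly dependent. Then $x,K_1x,\ldots,K_sx$ span $\RR^n$ for every $x\in\Sph$. By compactness, this remains true when each $K_i$ is replaced by $\varepsilon^{-1}(e^{\varepsilon K_i}-\Id)$ with $\varepsilon>0$ small. The tuple $(\Id,-\Id,e^{\varepsilon K_1},\ldots,e^{\varepsilon K_s})$ therefore shows that $\nu(n)\leq s+1$.

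Identify $\RR^n$ with the polynomials of degree less than $n$. The Wronskian $fg'-f'g$ has degree at most $2n-4$, and it vanishes only if $f$ and $g$ are dependent. Its $2n-3$ coefficients are skew-symmetric bilinear forms, so $\nu(n)\leq2n-2$. If $n\leq q$ with $q\in\{4,8\}$, we may instead restrict to $\RR^n$ the $q-1$ forms $\innp{J_ix,z}$ on $\RR^q$. This gives $\nu(n)\leq q$.

\emph{Lower bounds.} If $D(x)=\RR^n$ for all $x\neq0$, then the bilinear map
\[
(x,z)\mapsto\big(\innp{(T_i-T_1)x,z}\big)_{2\leq i\leq m}
\]
is nonsingular. Hence a nonsingular map into $\RR^r$ exists for every $r\geq\nu(n)$. Let $2^j<n\leq2^{j+1}$. For $r=2^{j+1}-1$ and $k=2^j$, the number $\binom rk$ is odd and $r-n<k<n$. Thus $\nu(n)\geq2^{j+1}$ by Fact~\ref{f:bil}(i). Together with the upper bounds, this gives the stated exact values.

The bound $2n-6\log_2n$ is trivial for $n\leq8$. Let $n\geq9$, and put $\lambda:=\lfloor\log_2n\rfloor$ and $k:=\lceil n/2\rceil-\lambda\geq1$. Then $\alpha(k)\leq\lambda$, so $2(k+\alpha(k)-1)\leq n-1$. Since $\nu(n)>n$, Facts~\ref{f:bil}(ii) and \ref{f:davis} give $\nu(n)-1>4k-2\alpha(k)\geq2n-6\lambda$.
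\end{proof}

\subsection{The probability of continuity}

By Theorem~\ref{t:comm}, a degenerate tuple can induce a continuous mapping. We shall see that such tuples form a null set. Let $M(x)$ be the $n\times m$ matrix with columns $T_1x,\ldots,T_mx$, and let $\Lambda$ be the unit sphere of $\one^\perp\subseteq\RR^m$. Define
\[
\Psi\colon\Sph\times\Sph\to\RR^m\colon(x,z)\mapsto\big(\innp{T_ix,z}\big)_{1\leq i\leq m}.
\]

\begin{lemma}\label{l:generic}
Let $m\geq3$. Almost every $\cS\in O(n)^m$ has these properties:
\begin{enumerate}
\item For $1\leq k\leq\min\{m,n\}$, the set $X_k:=\{x\in\Sph\mid\rank M(x)=k\}$ is a manifold of dimension $n-1-(m-k)(n-k)$. In particular, $X_1=\varnothing$ and $W=\{0\}$.
\item The set $Z:=\{(a,x)\in\Lambda\times\Sph\mid M(x)a=0\}$ is a manifold of dimension $m-3$, and
\[
(\forall(a,x)\in Z)\quad D(x)+\ran\sum_ia_iT_i=\RR^n.
\]
\item The set $Y:=\Psi^{-1}(\RR\one)$ is a manifold of dimension $2n-1-m$, and $0$ is a regular value of $\Psi$.
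\end{enumerate}
\end{lemma}

\begin{proof}
We apply Fact~\ref{f:trans} with $\cS$ as the parameter. For $x\in\Sph$, varying $T_i$ moves $T_ix$ in any direction orthogonal to $T_ix$ and leaves the other points unchanged.

(i): The matrices of rank $k$ form a manifold of codimension $(m-k)(n-k)$, which is invariant under rescaling of columns. These rescalings and the variations just described span all directions. So $(\cS,x)\mapsto M(x)$ is transverse to this manifold.

The tuples with $X_1=\varnothing$ thus form a set of full measure, which is open by compactness. We restrict $\cS$ to this set. Then the points $T_ix$ never all coincide for $x\in\Sph$.

(ii): Let $(a,x)\in Z$ and $A:=\sum_ia_iT_i$. As $Ax=0$, the derivative of $M(x)a$ with respect to $(a,x)\in\Lambda\times\Sph$ has range $D(x)+\ran A$. It remains to show that the derivative with respect to $(\cS,a,x)$ is onto. Let $z$ be orthogonal to its range. Varying some $T_j$ with $a_j\neq0$ shows that $z=cT_jx$ for some $c\in\RR$. Since $z\perp D(x)$, we get $c\innp{T_jx,T_ix}=c$ for all $i$. The unit vectors $T_ix$ do not all coincide, so $c=0$. Finally, $\dim Z=(m-2)+(n-1)-n$.

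(iii): If $\Psi(x,z)=c\one$, then $|c|<1$, again because the points $T_ix$ do not all coincide. Hence varying $T_i$ changes the $i$th coordinate of $\Psi$ at nonzero speed, and changes no other coordinate. So $(\cS,x,z)\mapsto\Psi(x,z)$ is a submersion at this point. It is therefore transverse to both $\RR\one$ and $\{0\}$.
\end{proof}

Observe that $D(x)\neq\RR^n$ for $x\in\Sph$ precisely when $(x,z)\in Y$ for some $z$.

\begin{theorem}\label{t:generic}
Let $m\geq3$. For almost every $\cS\in O(n)^m$, these statements are equivalent:
\begin{enumerate}
\item $\CC$ is continuous.
\item $\CC$ is Lipschitz continuous.
\item $\cS$ is nondegenerate.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{p:nondeg}(i), only (i)$\Rightarrow$(iii) needs proof. Let $\cS$ be as in Lemma~\ref{l:generic}. Suppose that $\CC$ is continuous and that $\cS$ is degenerate.

\emph{Case 1: $m\leq n$.} Degeneracy means that $Z\neq\varnothing$. Let $(a,x)\in Z$. The point $\CC x$ is orthogonal to $D(x)$, and by Lemma~\ref{l:point}(ii) also to $\ran\sum_ia_iT_i$. Lemma~\ref{l:generic}(ii) yields $\CC x=0$. Hence $\ker M(x)$ contains a vector with coordinate sum one, in addition to $a$. It follows that $x$ belongs to
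\[
X_k':=\{x\in X_k\mid\ker M(x)\not\subseteq\one^\perp\}
\]
for some $k\leq m-2$.

The set $X_k'$ is open in $X_k$. Over it, the spaces $\ker M(x)\cap\one^\perp$ form a smooth vector bundle of rank $m-k-1$. The associated unit sphere bundle has dimension
\[
n-1-(m-k)(n-k)+(m-k-2)=m-3-(m-k-1)(n-k)<m-3.
\]
We have shown that these finitely many sphere bundles cover the nonempty $(m-3)$-dimensional manifold $Z$. This is impossible.

\emph{Case 2: $m\geq n+1$.} Now $\dim Y\leq n-2$. Therefore $D(x)=\RR^n$, and so $\CC x=0$, for almost every $x\in\Sph$. Continuity gives $\CC=0$. By degeneracy, there is $x\in\Sph$ for which $\aff\cS(x)$ is a proper affine subspace, and this subspace contains $0$. Choose $z\in\Sph$ orthogonal to it, so that $\Psi(x,z)=0$.

Since $0$ is a regular value, the range of $\Psi$ contains a neighborhood of $0$. Thus $\Psi(x',z')=\varepsilon\one$ for some $x',z'$ and some $\varepsilon>0$. Then $\innp{\CC x',z'}=\varepsilon$, which contradicts $\CC=0$.
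\end{proof}

Let $p(m,n)$ denote the probability that $\CC$ is continuous. Our principal result follows.

\begin{theorem}\label{t:main}
Let $n\geq2$ and $m\geq1$.
\begin{enumerate}
\item $p(m,n)=0$ if and only if $\rho(n)+2\leq m\leq\nu(n)$. This range is empty if and only if $n\in\{2,4,8\}$.
\item $p(m,n)=1$ if and only if $m\leq2$ or $m\geq2n$.
\item $p(3,n)=\frac14$ for even $n$, and $p(3,n)=0$ for odd $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $m\leq2$ the mapping is linear, so let $m\geq3$. By Theorem~\ref{t:generic}, $p(m,n)$ is the measure of the open set of nondegenerate tuples.

(i): An open set is null only if it is empty, so Proposition~\ref{p:nondeg} applies. If $n\in\{2,4,8\}$, then $\rho(n)=\nu(n)=n$, and nondegenerate tuples exist for all $m$. Otherwise $\rho(n)+2\leq n+1\leq\nu(n)$, and they fail to exist exactly in the stated range.

(ii): If $m\geq2n$, then almost surely $Y=\varnothing$, so $\cS$ is nondegenerate. Next, every $Q\in O(n)$ satisfies
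\begin{equation}\label{e:det}
\det(Q-\Id)=(-1)^n\det Q\,\det(Q-\Id).
\end{equation}
Thus $T_1-T_2$ is singular whenever $\det(T_1^{-1}T_2)=(-1)^{n+1}$. This gives $p(m,n)\leq\frac12$ for $3\leq m\leq n+1$.

It remains to treat $n+1<m\leq2n-1$. Fix $e\in\Sph$. The pairs of unit vectors in $e^\perp$ affinely span $e^\perp\times e^\perp$, which has dimension $2n-2$. Choose $m$ affinely independent pairs $(p_i,q_i)$ of this kind, and $T_i\in O(n)$ with $T_ip_i=e$ and $T_ie=q_i$. Then $\Psi(e,e)=0$, and the derivative of $\Psi_i$ at $(e,e)$ is $(\xi,\eta)\mapsto\innp{p_i,\xi}+\innp{q_i,\eta}$. Hence $(\Psi_i-\Psi_1)_{i\geq2}$ is a submersion there. By the implicit function theorem, all nearby tuples have $Y\neq\varnothing$ and are degenerate. So $p(m,n)<1$.

(iii): A triple is nondegenerate if and only if $T_i-T_j$ is invertible for all $i\neq j$. The polynomial $\det(Q-\Id)$ is nonzero at $-\Id$, and hence almost everywhere on the component $\{\det Q=(-1)^n\}$. By \eqref{e:det}, it vanishes on the other component. Up to a null set, nondegeneracy therefore means that $\det T_i\det T_j=(-1)^n$ for all $i\neq j$. For even $n$ this has probability $\frac14$, and for odd $n$ it is impossible.
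\end{proof}

In low dimensions, Proposition~\ref{p:nu} makes the answer explicit:
\[
\begin{array}{c|cccccccc}
n&2&3&4&5&6&7&8&9\\ \hline
m\text{ with }p(m,n)=0&\text{none}&3,4&\text{none}&3,\ldots,8&4,\ldots,8&3,\ldots,8&\text{none}&3,\ldots,16
\end{array}
\]

\begin{corollary}[one-step convergence]\label{c:onestep}
Let $m\geq n+1$. Almost surely, $\CC x=\Pro_Wx$ for almost every $x$. The identity $\CC=\Pro_W$ holds with positive probability if and only if $m>\nu(n)$, and almost surely if and only if $m\geq2n$.
\end{corollary}

\begin{proof}
Almost surely $\Pro_W=0$, and the first claim was shown in Case~2 of the proof of Theorem~\ref{t:generic}. Hence, almost surely, $\CC=\Pro_W$ if and only if $\CC$ is continuous. Apply Theorem~\ref{t:main}.
\end{proof}

\subsection{Evaluation errors}

In computations, the points $T_ix$ are only known approximately. We say that $\cS$ \emph{tolerates errors} if there is $\varepsilon>0$ such that $\{u_1,\ldots,u_m\}$ has a circumcenter whenever
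\begin{equation}\label{e:err}
\max_i\norm{u_i-T_ix}\leq\varepsilon\dist(x,W)
\end{equation}
for some $x$. This always holds when $m\leq2$. The next result has no exceptional null set.

\begin{theorem}\label{t:errors}
Let $m\geq3$, and suppose that $d:=\dim W^\perp\geq1$. These statements are equivalent:
\begin{enumerate}
\item $\cS$ tolerates errors.
\item $T_1x,\ldots,T_mx$ are affinely independent for every $x\notin W$.
\item There are $\varepsilon,C>0$ such that, under \eqref{e:err}, the circumcenter exists and
\[
\norm{CC(\{u_1,\ldots,u_m\})-\CC x}\leq C\max_i\norm{u_i-T_ix}.
\]
\end{enumerate}
For a prescribed subspace $W$, such a tuple exists if and only if $m\leq\rho(d)+1$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Suppose that $x\notin W$ and $\sum_ia_iT_ix=0$ with $0\neq a\in\one^\perp$. We find points $u_i$, arbitrarily close to $T_ix$, that have no circumcenter. Let $k\geq2$ be the number of nonzero entries of $a$.

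If $k=2$, we may assume that $T_1x=T_2x$. Take $u_1:=T_1x$, take $u_3\neq u_1$ close to $T_3x$, and take $u_2$ close to $u_1$ on the open segment from $u_1$ to $u_3$. No sphere contains these three collinear points.

If $k\geq3$, consider the space $E:=\{u\in\HH^m\mid\sum_ia_iu_i=0\}$ and the quadratic form $q(u):=\sum_ia_i\norm{u_i}^2$. If $u\in E$ has a circumcenter $c$, then $q(u)=\sum_ia_i\norm{u_i-c}^2=0$. However, $q$ does not vanish identically on $E$. Otherwise, taking all $u_i$ on one line through $0$, we would obtain a nondegenerate quadratic form on $\RR^k$ that vanishes on a subspace of dimension $k-1>k/2$. So $q\neq0$ on a dense subset of $E$, and $(T_ix)_i\in E$.

(ii)$\Rightarrow$(iii): The tuples $(T_ix)_i$ with $x\in\Sph\cap W^\perp$ form a compact set of affinely independent tuples. By Fact~\ref{f:smooth}, the circumcenter exists and has bounded derivative on some $\varepsilon$-neighborhood of this set. This proves the estimate for these $x$. For general $x\notin W$, translate by $-\Pro_Wx$ and divide by $\dist(x,W)$. The case $x\in W$ is trivial.

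(iii)$\Rightarrow$(i): This is immediate.

Finally, (ii) says that $\sum_ia_iT_i$ is invertible on the invariant subspace $W^\perp$ for every nonzero $a\in\one^\perp$. So $m-1\leq\rho(d)$ by Fact~\ref{f:adams}. Conversely, take $(\Id,-\Id,J_1,\ldots,J_{m-2})$ on $W^\perp$ and the identity on $W$.
\end{proof}

\begin{remark}
Suppose that $T_1=\Id$ and that the conditions of Theorem~\ref{t:errors} hold. By compactness, $\gamma:=\max\{\norm{\CC x}\mid x\in\Sph\cap W^\perp\}<1$. With relative errors at most $\delta\leq\varepsilon$, the inexact iterates satisfy $\dist(x_{k+1},W)\leq(\gamma+C\delta)\dist(x_k,W)$. The distance to $W$ thus still decreases linearly when $\delta$ is small.
\end{remark}

\section{Circumcenter mappings induced by reflectors}\label{s:refl}

All subspaces in this section are closed and linear. Affine subspaces with a common point reduce to this case by a translation.

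\subsection{Fixed subspaces}

\begin{proposition}\label{p:cdrm}
Let $U,V,U_1,\ldots,U_t$ be subspaces of $\HH$.
\begin{enumerate}
\item The set of discontinuities of the C--DRM operator $CC_{(\Id,\R_U,\R_V\R_U)}$ is
\[
\big(U\smallsetminus\R_V(U)\big)\cup\big(\R_U(V)\smallsetminus V\big).
\]
\item Every tuple of compositions of $\R_{U_1},\ldots,\R_{U_t}$ induces a continuous circumcenter mapping if and only if $\Pro_{U_1},\ldots,\Pro_{U_t}$ commute.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Apply Theorem~\ref{t:three}. For $\{i,j\}=\{1,2\}$, its condition reads $x\in U$ and $\R_Vx\notin U$. For $\{i,j\}=\{2,3\}$, it reads $\R_Ux\in V$ and $x\notin V$. For $\{i,j\}=\{1,3\}$, it reads $\R_V\R_Ux=x$ and $\R_Ux\neq\R_U\R_V\R_Ux$, which is impossible.

(ii): Sufficiency is Theorem~\ref{t:comm}(i). Conversely, by (i), continuity makes each $U_i$ invariant under each $\R_{U_j}$. As $\R_{U_j}$ is self-adjoint, it commutes with $\Pro_{U_i}$.
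\end{proof}

\subsection{Fixed compositions}

A circumcentered reflection method is normally specified before the subspaces are known. To formalize this, let
\[
\boxed{\Gamma:=\langle a_1,\ldots,a_t\mid a_1^2=\cdots=a_t^2=1\rangle,\quad\text{or let $\Gamma$ be the free group on }a_1,\ldots,a_t.}
\]
An \emph{instance} is a homomorphism $\pi$ from $\Gamma$ to the group of surjective linear isometries of a real Hilbert space. In the first case, this is a choice of $t$ reflectors $\pi(a_i)=\R_{U_i}$. In the second, it is a choice of $t$ arbitrary surjective linear isometries. We write $\langle c\rangle$ for the subgroup generated by $c$, and we fix a nonempty finite set $\Sigma\subseteq\Gamma$.

The proof of the next lemma uses M.~Hall's device of completing partial permutations \cite{Hall}.

\begin{lemma}\label{l:coset}
Suppose that $CC_{\pi(\Sigma)}$ is continuous for every finite-dimensional instance $\pi$. Let $u,v\in\Sigma$ and $c:=u^{-1}v$. Then left multiplication by $c$ permutes the cosets $g\langle c\rangle$ with $g\in u^{-1}\Sigma$.
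\end{lemma}

\begin{proof}
Let $\Gamma$ act on $\Gamma/\langle c\rangle$, with base point $o:=\langle c\rangle$. Let $N$ bound the word lengths of the elements of $\Sigma\cup\Sigma^{-1}\Sigma$, and let $X$ be the finite set of points $go$ with $g$ of length at most $N$. Each $a_i$ maps $X\cap a_i^{-1}X$ bijectively onto $a_iX\cap X$. Extend this bijection to a permutation of $X$. If $a_i^2=1$, the two sets agree and we extend by the identity. We obtain an action of $\Gamma$ on $X$ in which every $g$ of length at most $N$ still sends $o$ to $go$.

Let $\pi$ be the corresponding permutation representation on $\RR^X$, and let $x$ be the standard basis vector at $o$. Then $y:=CC_{\pi(\Sigma)}x$ is a positive multiple of the indicator vector of $\Sigma o$. Since $uo=vo$, we have $(\pi(u)-\pi(v))x=0$. Lemma~\ref{l:point}(ii) gives $\pi(u^{-1})y=\pi(v^{-1})y$. Thus $u^{-1}\Sigma o=v^{-1}\Sigma o=c^{-1}u^{-1}\Sigma o$.
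\end{proof}

\begin{theorem}\label{t:words}
These statements are equivalent:
\begin{enumerate}
\item $CC_{\pi(\Sigma)}$ is continuous for every finite-dimensional instance $\pi$.
\item $CC_{\pi(\Sigma)}$ is continuous for every instance, and Lipschitz continuous for every finite-dimensional one.
\item $\Sigma\subseteq u\langle w\rangle$ for some $u,w\in\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
All three statements are unchanged when $\Sigma$ is multiplied on the left by an element of $\Gamma$. Hence (iii)$\Rightarrow$(ii) follows from Theorem~\ref{t:comm}, and (ii)$\Rightarrow$(i) is trivial.

(i)$\Rightarrow$(iii): The group $\Gamma$ acts freely on the vertices of its Cayley tree. We use two standard consequences \cite[Chapter~I]{Serre}. First, a finite subgroup fixes a vertex or the midpoint of an edge, so it has order at most two. Second, an element of infinite order translates along a unique line, its axis, which it shares with its nonzero powers.

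Suppose first that $u^{-1}v$ has finite order for all $u,v\in\Sigma$. We may assume that $1\in\Sigma$. If $g,h\in\Sigma\smallsetminus\{1\}$ were distinct, then $g$, $h$ and $gh$ would be involutions, and would generate a group of order four. So $\Sigma$ has at most two elements, and (iii) holds.

Otherwise we may assume that $1,c\in\Sigma$, where $c$ has infinite order and axis $\ell$. Let $g\in\Sigma$. By Lemma~\ref{l:coset}, there is $k\geq1$ with $g^{-1}c^kg\in\langle c\rangle$. Comparing axes gives $g\ell=\ell$. Thus $\Sigma$ lies in the stabilizer of $\ell$, which acts faithfully on $\ell$. The translations in this stabilizer form an infinite cyclic group $\langle\tau\rangle$. Every other element $r$ of it satisfies $r^2=1$ and $r\tau r=\tau^{-1}$.

If $\Sigma\subseteq\langle\tau\rangle$, we are done. If not, then
\[
\Sigma=\{\tau^i\mid i\in I\}\cup\{\tau^jr\mid j\in J\}
\]
for such an element $r$, where $I$ has at least two elements and $J\neq\varnothing$. After multiplying $\Sigma$ by a power of $\tau$ and changing $r$, we may assume that $\max I=\max J=0$. Lemma~\ref{l:coset}, with $u=1$ and $v=r$, shows that $r$ permutes the cosets $\tau^k\langle r\rangle$ with $k\in I\cup J$. But $r\tau^k\langle r\rangle=\tau^{-k}\langle r\rangle$, and different exponents give different cosets. So $I\cup J$ is symmetric and has maximum $0$. This forces $I=\{0\}$, a contradiction.
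\end{proof}

Each of the four sets tested in \cite[Section~6]{BOW} contains $1$, $a_1$ and a third element, so none of them satisfies (iii). The set $\{\Id,\R_V\R_U,(\R_V\R_U)^2\}$ considered in \cite[Section~5.3]{BOW} does.

\subsection{A continuous version of the circumcentered Douglas--Rachford method}

Theorem~\ref{t:words} suggests replacing $\R_U$ by $\R_U\R_V$ in C--DRM. On $V$ this changes nothing. The formula and the rate below were obtained for C--DRM on $V$ by Bello-Cruz \cite{Bello}, whose use of Kantorovich's inequality we follow.

\begin{proposition}\label{p:repair}
Let $U,V$ be subspaces of $\RR^n$, and let $c_F$ be the cosine of their Friedrichs angle. Put $T:=\R_V\R_U$, $\cS:=(\Id,T,T^{-1})$ and $B:=(\Pro_U-\Pro_V)^2$. Then:
\begin{enumerate}
\item $\CC$ is Lipschitz continuous, and $\CC x=x-\innp{x,Bx}\norm{Bx}^{-2}Bx$ for $x\notin\Fix T$.
\item $\CC$ agrees with the C--DRM operator on $V$.
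\item For every $x\in\RR^n$ and $k\in\mathbb N$,
\[
\norm{\CC^kx-\Pro_{\Fix T}x}\leq\Big(\frac{c_F^2}{2-c_F^2}\Big)^k\norm{x-\Pro_{\Fix T}x}.
\]
If $x\in U+V$, then the limit is $\Pro_{U\cap V}x$.
\item If $-1$ is not an eigenvalue of $T$, then $\cS$ tolerates errors.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Lipschitz continuity is Theorem~\ref{t:comm}(ii). We have $4B=2\Id-T-T^*=(\Id-T)^*(\Id-T)$, so $\ker B=\Fix T$. The space $\cL$ is spanned by $B$ and $K:=T-T^*$. As $K$ and $BK$ are skew-symmetric, $Kx$ is orthogonal to $x$ and to $Bx$. The formula follows from Fact~\ref{f:proj}.

(ii): Let $x\in V$. Then $Bx=x-\Pro_V\Pro_Ux\in V$. The half-sum and half-difference of $\R_Ux-x$ and $\R_V\R_Ux-x$ are $-2Bx$ and $\Pro_{V^\perp}\R_Ux$. The second vector is orthogonal to $x$ and to $Bx$, so Fact~\ref{f:proj} gives the same point as in (i). If $Bx=0$, both mappings fix $x$.

(iii): By (i), $\CC$ preserves $(\Fix T)^\perp$ and commutes with translations by $\Fix T$. So let $0\neq x\in(\Fix T)^\perp$. On this subspace, $F:=\frac12(\Id+T)$ has norm at most $c_F$ \cite[Theorem~4.1]{BBNPW}. Hence $B=\Id-F^*F$ has its spectrum there in $[a,1]$, where $a:=1-c_F^2>0$. Kantorovich's inequality gives
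\[
\frac{\norm{\CC x}^2}{\norm x^2}=1-\frac{\innp{x,Bx}^2}{\norm x^2\norm{Bx}^2}\leq\Big(\frac{1-a}{1+a}\Big)^2,
\]
and we iterate. The last claim is \cite[Lemma~2.18]{BOW}.

(iv): The case $T=\Id$ is trivial. If $x\notin\Fix T$, then $T^2x-x=(T+\Id)(Tx-x)\neq0$. So $x$, $Tx$ and $T^{-1}x$ are three distinct points on a sphere, and Theorem~\ref{t:errors} applies.
\end{proof}

\section{Concluding remarks}

The discontinuities of circumcenter mappings cannot be attributed to reflectors alone. For all $m$ from $\rho(n)+2$ to almost $2n$, topology forces them on isometries in general position. Algebraic relations can remove them, and Theorem~\ref{t:words} identifies the compositions for which this always happens.

We have not determined $\nu(n)$ exactly, except when $n\leq8$ or $n-1$ is a power of two. It is natural to ask whether $\nu(n)$ equals the least $r$ admitting a nonsingular bilinear map $\RR^n\times\RR^n\to\RR^r$. For an individual tuple with $m\geq4$, Lemma~\ref{l:point} gives a necessary and a sufficient algebraic condition, but we have no single condition that is both. It would also be of interest to extend Proposition~\ref{p:cdrm}(ii) from reflectors to arbitrary isometries.

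\end{document}
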